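# Root-n Coverage and a Central Limit Theorem for Random Forest Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-bag errors give prediction intervals at no cost beyond fitting one random forest. Zhang, Zimmerman, Nettleton and Nordman proved that the coverage of these intervals, given the training data, converges to the nominal level. We determine the size and limit law of the coverage error. Consider greedy CART forests of expected depth $n^{o(1)}$, with enough trees and with smooth log-concave errors that may be heteroscedastic. At every fixed level, the coverage error is at most of order $n^{-1/2+o(1)}$ whenever the forest has bounded risk. If the risk decays at any polynomial rate and the errors are symmetric, the coverage error is asymptotically normal with variance $\alpha(1-\alpha)/n$, half that of split conformal prediction with an equal split. Both conclusions fail for general bagged predictors. For arbitrary bounded base learners and bounded conditional densities, we prove the optimal rate $n^{-1/2}$ in mean square over nominal levels.

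**Keywords:** Bahadur representation; CART; coverage rate; log-concavity; out-of-bag prediction errors.

## 1 Introduction

A random forest (Breiman, 2001) supplies a held-out prediction for every training case. Johansson et al. (2014) and Zhang et al. (2020) use quantiles of the resulting out-of-bag (OOB) errors to form prediction intervals. A forest is usually trained once and used many times, so its user needs to know how far the coverage of that particular forest is from the nominal level.

To fix notation, let $\mathcal C_n$ consist of independent copies $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $\Pi_n(\alpha)$ be the probability that the OOB interval of level $1-\alpha$ covers a new response, given $\mathcal C_n$ and the fitted forest. This is the Type II coverage of Zhang et al. (2020), with the fitted trees held fixed. Their Theorem 1 gives $\Pi_n(\alpha)\to1-\alpha$ in probability when the forest is consistent and the error is continuous and independent of $X$. It gives no rate.

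Later work replaced consistency by algorithmic stability (Steinberger and Leeb, 2023; Wang et al., 2023; Amann et al., 2023; Soloff et al., 2024). The resulting bounds for forests are polynomially larger than the $n^{-1/2}$ error of split conformal prediction, and they provide no limit law. They leave open whether reusing the training data for calibration costs accuracy in coverage.

We show that, for CART forests under the conditions of Corollary 1, it costs nothing to first order. The OOB interval behaves as if it had been calibrated on the $n$ unobserved true errors, even when the forest converges very slowly. The proof uses the splitting rule itself. The response vectors that send a point down a given path of a tree form convex sets. Under log-concave errors, this prevents the forest from reacting sharply to responses that lie near an endpoint of the interval.

Section 2 defines the forests and intervals, and Section 3 states the results. Section 4 compares them with earlier guarantees and shows that stability alone cannot yield them. Section 5 records their limits. All proofs are in the Supplemental Materials.

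## 2 Constructing the Prediction Intervals

### 2.1 The Forest

Let $n\ge7$. Each tree is grown on a bootstrap sample of size $n$, or on a subsample of fixed size at most $3n/4$ drawn without replacement. Let $\Theta$ comprise the sampled indices and independent auxiliary randomness, and let $\mathcal B$ be the set of sampled indices. A *base learner* is any measurable function $T(x)$ of $x$, the sampled cases in the order drawn, and the auxiliary randomness. Put $\tau_n^2=\mathbb ET(X)^2$.

We call $T$ a *CART tree* if it is a finite tree grown as follows.

1. At each node, either stop or form an ordered list of at most $np$ candidate splits. This step may depend on the sampled predictors, the auxiliary randomness and the splits at the node's ancestors, but not otherwise on the responses.
2. Use the first candidate that minimizes the sum of squared deviations of the responses from their subnode means.
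3. Predict by the mean response in the terminal node containing $x$. An empty mean is zero.

For quantitative predictors, this includes the algorithm of Zhang et al. (2020, Section 2.1) with any *mtry* and *nodesize*. Their rule of stopping at constant responses is almost surely redundant here. Limits on depth or leaf size are also allowed. Let $d_n$ be one plus the expected number of splits on the path followed by $X$.

### 2.2 Out-of-bag Intervals

Grow $B$ trees with independent copies of $\Theta$. Let $\widehat m$ be their average, and let $\widehat m_{(i)}$ be the average of those that omit case $i$, taken as zero if there are none. The OOB errors $D_i=Y_i-\widehat m_{(i)}(X_i)$ have empirical distribution function $\widehat F$ and quantiles $D_{[\gamma]}=\inf\{t:\widehat F(t)\ge\gamma\}$. The OOB interval is

$$\big[\widehat m(X)+D_{[\alpha/2]},\ \widehat m(X)+D_{[1-\alpha/2]}\big].$$

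The *symmetric* OOB interval is $\widehat m(X)$ plus or minus the $1-\alpha$ quantile of $|D_1|,\dots,|D_n|$.

We also need the infinite forests

$$f=\mathbb E_\Theta T,\qquad f_i=\mathbb E_\Theta(T\mid i\notin\mathcal B),\qquad \bar f=\frac1n\sum_{i=1}^nf_i .$$

## 3 Asymptotic Properties of the Coverage Error

The law of $(X,Y)$ is fixed. The tuning parameters and $B$ may vary with $n$. Our main result uses three conditions.

**(a.1)** The base learner is a CART tree.

**(a.2)** $Y=m(X)+e$ with $m$ bounded. Given $X=x$, the error $e$ has a log-concave density $\phi_x$. These densities have a common Lipschitz constant $L'$, and $\inf_x\inf_{|y|\le t}\phi_x(y)>0$ for every $t>0$.

**(a.3)** The sequence $r_n^2=\mathbb E\{\widehat m_{(1)}(X_1)-m(X_1)\}^2+1/n$ is bounded.

Condition (a.2) allows normal, logistic or Laplace errors whose scale depends on $x$ and stays between two positive constants. It also covers finite mixtures of such laws, because the mixture label can be treated as a coordinate of $X$ that the trees ignore. Condition (a.3) does not require consistency.

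**Theorem 1.** *Assume (a.1)–(a.3), and let $\alpha_n\to\alpha\in(0,1)$.*

*(i) The coverage error satisfies*

$$\Pi_n(\alpha_n)-(1-\alpha_n)=O_P\left(\frac{d_n^{3/8}(\log n)^{5/2}}{\sqrt n}+\frac{\log n}{\sqrt B}\right).$$

*(ii) Let $z_-$ and $z_+$ be the $\alpha_n/2$ and $1-\alpha_n/2$ quantiles of $e$. If*

$$r_n^2d_n^3(\log n)^{20}\to0\quad\text{and}\quad B/(n\log^2n)\to\infty, \tag{1}$$

*then*

$$\Pi_n(\alpha_n)-(1-\alpha_n)=-\frac1n\sum_{i=1}^n\big\{\mathbf 1(z_-\le e_i\le z_+)-(1-\alpha_n)\big\}+\beta_n+o_P(n^{-1/2}), \tag{2}$$

*where $\beta_n=\int\{\phi_x(z_+)-\phi_x(z_-)\}(f-\bar f)(x)\,dP_X(x)$.*

*Both parts also hold for the symmetric interval, with $z_+=-z_-$ equal to the $1-\alpha_n$ quantile of $|e|$.*

Suppose that $d_n=n^{o(1)}$ and $B\ge n\log^3n$. Part (i) then gives the rate $n^{-1/2+o(1)}$ without consistency. Part (ii) applies as soon as $r_n=O(n^{-c})$ for some $c>0$, however small. Chi et al. (2022) establish polynomial rates for subsampled CART forests of logarithmic depth under their sufficient impurity decrease condition.

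The term $\beta_n$ arises because bootstrap samples omit a random number of cases. It vanishes under subsampling, and it vanishes for symmetric errors.

**Corollary 1.** *Assume (a.1)–(a.3) and (1). Suppose that every $\phi_x$ is even, or that the forest uses subsampling. Then, for every $\alpha\in(0,1)$ and for either interval,*

$$\sqrt n\,\{\Pi_n(\alpha)-(1-\alpha)\}\xrightarrow{d}N\big(0,\alpha(1-\alpha)\big).$$

*Moreover, if $\delta\in(0,1)$ and $\alpha_n=\alpha-\Phi^{-1}(1-\delta)\sqrt{\alpha(1-\alpha)/n}$, then $\mathbb P\{\Pi_n(\alpha_n)\ge1-\alpha\}\to1-\delta$.*

Here $\Phi$ is the standard normal distribution function. The limit involves no unknown quantity. An explicit change of level therefore turns the OOB interval into an asymptotically exact tolerance interval.

The next result drops (a.1)–(a.3) and places no restriction on depth. In exchange, it averages over the nominal level.

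**Theorem 2.** *Suppose that the conditional density of $Y$ given $X$ is bounded by $L$. There is a universal constant $C$ such that, for every base learner, $n\ge7$ and $B\ge1$,*

$$\mathbb E\int_0^1\{\Pi_n(\alpha)-(1-\alpha)\}^2\,d\alpha\le C\left\{\frac1n+L^2\tau_n^2\Big(\frac1n+\frac1B\Big)\right\}.$$

For bounded responses and $B\ge n$, Theorem 2 gives root mean squared error $O(n^{-1/2})$ for fully grown forests, consistent or not. This order cannot be improved. Already for $T\equiv0$, the coverage is a difference of uniform order statistics, with variance asymptotic to $\alpha(1-\alpha)/n$.

## 4 Alternative Coverage Guarantees

### 4.1 Split Conformal Intervals

For continuous scores, the training-conditional coverage of a split conformal interval has a beta distribution (Vovk, 2012). With the equal split of Lei et al. (2018), its variance is asymptotic to $2\alpha(1-\alpha)/n$. Corollary 1 gives half this variance, while the forest is trained on all $n$ cases. The split conformal guarantee, on the other hand, needs none of (a.1)–(a.3).

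### 4.2 Guarantees Based on Stability

Soloff et al. (2024) show that bagging a bounded learner makes the root mean squared effect of deleting a case $O(n^{-1/2})$. Wang et al. (2023) apply this to the OOB interval. For bounded responses and large $B$, they bound the loss of marginal coverage by $O(1/(\epsilon\sqrt n))$ after widening the interval by $\epsilon$. With a bounded density, this gives order $n^{-1/4}$.

Steinberger and Leeb (2023), Amann et al. (2023) and Liang and Barber (2025) control training-conditional coverage of jackknife or jackknife+ intervals through fractional powers of a stability coefficient. Kim et al. (2020) obtain marginal coverage $1-2\alpha$ for a modified OOB interval, without distributional assumptions.

The following example shows that bagging, stability and slow consistency do not imply Theorem 1.

**Proposition 1.** *Let $Y\sim N(0,1)$ be independent of $X$, fix $\alpha\in(0,1)$, and let $n^{-1/2}\ll w_n\le n^{-1/3}$. There is a base learner for which, under bootstrap sampling with $B\ge n^3$, we have $\tau_n=O(1)$, $r_n^2=O(nw_n^3)$ and*

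$$\Pi_n(\alpha)-(1-\alpha)=-\Phi'(z)\,w_n\{1+o_P(1)\},\qquad z=\Phi^{-1}(1-\alpha/2).$$

Thus a general bagged predictor with bounded risk can have coverage error of order $n^{-1/3}$. The central limit theorem can fail under any risk bound that decays more slowly than $n^{-1/2}$.

### 4.3 Sources of the Techniques

Lemma 2 is a form of the classical variance calculation for deleted estimates (Rogers and Wagner, 1978). Related calculations give central limit theorems for cross-validated risk under loss stability (Bayle et al., 2020). Lemma 1 is close to the bound of Soloff et al. (2024), and the damping of high-order interactions by bagging is discussed by Buja and Stuetzle (2006).

Describing selection events by inequalities in the responses is standard in selective inference; see Lee et al. (2016) and, for CART, Neufeld et al. (2022). Extrapolating a noise operator by a signed measure is a device used by Eskenazis and Ivanisvili (2020). The final quantile inversion follows Ghosh (1971). The new steps are the regularity of a CART forest in a single response (Lemmas 4 and 6) and its use for unsmoothed indicators (Lemma 5).

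## 5 Concluding Remarks

Theorem 1 sharpens the convergence result of Zhang et al. (2020) to a rate and a first-order expansion, for the same intervals and the same greedy splitting rule. It allows heteroscedasticity, and part (i) allows inconsistency. It does ask for a bounded regression function and more regular errors than their theorem does.

We have not proved that trees grown without a depth limit satisfy $d_n=n^{o(1)}$. For such trees, Theorem 1 is stated in terms of their expected depth, while Theorem 2 applies at any depth. The logarithmic powers and the required number of trees are not optimized. We make no claim about coverage conditional on $X=x$.

# Supplemental Materials

Section S.1 states five lemmas and derives the results from them. Section S.2 proves the lemmas.

## S.1 Proofs of the Main Results

Let $\mathbb E_j$ denote integration over $Z_j$ alone. Write $\|g\|_1$ and $\|g\|_2$ for the norms in $L^1(P_X)$ and $L^2(P_X)$, and put $\|g\|_*^2=\mathbb E\|g\|_2^2$. For a fixed function $g$, let $H_g(t)=\mathbb P\{Y-g(X)\le t\}$. If the conditional density is bounded by $L$, then $H_g$ is $L$-Lipschitz and

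$$\sup_t|H_g(t)-H_{g'}(t)|\le L\|g-g'\|_1. \tag{S.1}$$

Also, $\Pi_n(\alpha)=H_{\widehat m}(D_{[1-\alpha/2]})-H_{\widehat m}(D_{[\alpha/2]})$.

Call $(g_i)$ a *leave-one-out family* if each $g_i$ is obtained by applying one fixed symmetric map to $(Z_k)_{k\ne i}$. The $f_i$ form such a family.

**Lemma 1.** *For any base learner, with a universal constant $C$:*

1. $\|\widehat m-f\|_*^2+\|\widehat m_{(1)}-f_1\|_*^2\le C\tau_n^2/B$.
2. $\|f-\bar f\|_*^2\le C\tau_n^2/n$, *and $f=\bar f$ under subsampling.*
3. $\|f_1-\mathbb E_2f_1\|_*^2\le C(\ell v+0.9^\ell\tau_n^2)/n$ *for every integer $\ell\ge0$, where $v=\mathbb E\operatorname{Var}\{f_1(X)\mid X\}$.*
4. $\|\mathbb E_1\bar f-f_1\|_*^2\le C\tau_n^2/n^2$ *and* $\|\bar f-f_1\|_*^2\le C\tau_n^2/n$.

**Lemma 2.** *Let $(g_i)$ be a leave-one-out family. Let $\psi$ take values in a Hilbert space, with $\mathbb E\psi(Z_1,g)=0$ for every fixed $g$. If the terms below are square integrable, then*

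$$\mathbb E\Big|\frac1n\sum_i\psi(Z_i,g_i)\Big|^2\le\frac{\mathbb E|\psi(Z_1,g_1)|^2}{n}+\big|\mathbb E\langle\psi(Z_1,g_1)-\psi(Z_1,\mathbb E_2g_1),\ \psi(Z_2,g_2)-\psi(Z_2,\mathbb E_1g_2)\rangle\big|.$$

Lemmas 3–5 assume (a.1)–(a.3) and that $n$ is large. Their constants may depend on the law of $(X,Y)$ and on $\sup_nr_n$. We identify $Z_j$ with $(X_j,e_j)$. Let $F_x$ be the distribution function of $\phi_x$, and let $F=H_m$ be that of $e$. Define

$$\pi_x=\min(F_x,1-F_x),\qquad \pi_j=\pi_{X_j}(e_j),$$

$$\varepsilon_n=\{r_n^2d_n^3(\log n)^{20}\}^{1/8},\qquad \Delta_n=\frac{\varepsilon_n}{\sqrt n}+\frac{\log n}{\sqrt B}.$$

Because $r_n$ is bounded, $r_n\le C\varepsilon_n^2$ and $n^{-1/2}\log n\le r_n\log n\le\varepsilon_n$. Some tree omits case 1 with probability at least $1/4$, so Jensen's inequality gives $\|f_1-m\|_*\le2r_n$.

**Lemma 3.** *The densities $\phi_x$ are bounded by a constant $L$ and have uniformly exponential tails. In particular, $\tau_n\le C\log n$. If $e\sim\phi_x$ and $e'\sim\phi_{x'}$ are independent, then for all $\theta\in\mathbb R$ and $w\ge0$,*

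$$\mathbb P\big\{|e-\theta|\sqrt{\pi_x(e)}\le w\big\}\le Cw,\qquad \mathbb P\big\{|e'-\theta|\sqrt{\pi_x(e)}\le w\big\}\le Cw.$$

The next lemma is the main step. It bounds the influence of case $j$ simultaneously over all values of $e_j$ outside the far tails.

**Lemma 4.** *There is a leave-one-out family $(h_i)$ of bounded functions, with $\|h_1-f_1\|_*\le C/n$, that has the following property. Let $a$ be one of*

$$|h_i-\mathbb E_jh_i|(X^*)+\|h_i-\mathbb E_jh_i\|_1\quad(i\ne j),\qquad\qquad \frac1n\sum_{i\ne j}\|h_i-\mathbb E_jh_i\|_1,$$

*where $X^*\sim P_X$ is independent of $(Z_k)_{k\ne i}$. Then there are nonnegative variables $s,t$ such that $a\le s/\sqrt{\pi_j}$ on $\{\pi_j\ge t\}$ and*

$$\mathbb Ea^2+(\log n)\,\mathbb Es^2+\mathbb E\{a\mathbf 1(\pi_j<t)\}\le C\varepsilon_n^2/n.$$

*The variables $s,t$ are functions of $(X^*,(Z_k)_{k\ne i})$ in the first case and of $\mathcal C_n$ in the second. Neither depends on $e_j$.*

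Put $\bar h=n^{-1}\sum_ih_i$. Let $a$ be the second variable of Lemma 4 with $j=1$. Since $\bar h-\mathbb E_1\bar h=n^{-1}\sum_{i\ne1}(h_i-\mathbb E_1h_i)$, Lemma 1 gives

$$\|\bar h-h_1\|_1\le a+\|\mathbb E_1\bar h-h_1\|_1,\qquad \|\mathbb E_1\bar h-h_1\|_*\le\frac{C\log n}{n}\le\frac{C\varepsilon_n}{\sqrt n}. \tag{S.2}$$

**Lemma 5.** *Let $Q:L^1(P_X)\to\mathbb R$ be Lipschitz, and let $F_n$ be the empirical distribution function of $e_1,\dots,e_n$. Then*

$$\mathbb E\Big|\widehat F(Q(\bar h))-\frac1n\sum_iH_{h_i}(Q(h_i))-(F_n-F)(Q(m))\Big|\le C\Delta_n.$$

*The constant depends on $Q$ only through its Lipschitz constant. The same bound holds for the left limit of $\widehat F$.*

**Proofs of Theorem 1 and Corollary 1.**

*Step 1: the quantile functional.* Let $\gamma_n\to\gamma\in(0,1)$, let $U\subset(0,1)$ be a compact neighborhood of $\gamma$, and fix $R>1$. Consider functions $g$ with $\|g-m\|_1\le R$.

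By Markov's inequality, the quantiles $H_g^{-1}(u)$, $u\in U$, lie in a fixed interval $[-t_0,t_0]$. Also, $|g-m|\le2R$ on a set of probability at least $1/2$. Hence the density of $H_g$ on $[-t_0,t_0]$ is at least

$$c=\tfrac12\inf_x\inf_{|y|\le t_0+2R}\phi_x(y)>0.$$

By (S.1), the map $g\mapsto H_g^{-1}(u)$ is $(L/c)$-Lipschitz on this ball. Extend it to an $(L/c)$-Lipschitz function $Q_u$ on $L^1(P_X)$ by McShane's extension theorem.

Let $\Omega_R=\{\|\bar h-m\|_1\le R-1\}$, so that $\mathbb P(\Omega_R^c)\le C/(R-1)$. On $\Omega_R$,

$$|H_{h_i}(Q_u(h_i))-u|\le\mathbf 1(\|h_i-m\|_1>R)\le\|h_i-\bar h\|_1.$$

The right side has expectation at most $C\Delta_n$, by (S.2) and Lemma 4.

Set $\widehat G=\widehat F\circ H_{\bar h}^{-1}$ and $G=F_n\circ F^{-1}$. The function $G$ is a uniform empirical distribution function. Lemma 5 gives

$$\sup_{u\in U}\mathbb E\big\{|\widehat G(u)-G(u)|\mathbf 1_{\Omega_R}\big\}\le C_R\Delta_n. \tag{S.3}$$

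*Step 2: inversion.* Put $V_n=H_{\bar h}(D_{[\gamma_n]})$. Then $V_n\le u$ if and only if $\widehat G(u)\ge\gamma_n$.

Let $\delta_n=\Delta_n+n^{-1/2}$ and $\lambda>0$. If $\gamma_n\pm\lambda\delta_n\in U$, then (S.3) and Markov's inequality give

$$\mathbb P(|V_n-\gamma_n|>\lambda\delta_n,\ \Omega_R)\le C_R/\lambda.$$

Otherwise $\lambda\delta_n$ exceeds a fixed positive constant for large $n$, and $|V_n-\gamma_n|\le C\lambda\delta_n$ trivially. Choosing $R$ and then $\lambda$ large shows that

$$V_n-\gamma_n=O_P(\delta_n). \tag{S.4}$$

Under (1), $\Delta_n=o(n^{-1/2})$. Put $W_n=\sqrt n\{G(\gamma_n)-\gamma_n\}$. For each fixed real $\lambda$, (S.3) and the binomial variance of an increment of $G$ give

$$\sqrt n\{\widehat G(\gamma_n+\lambda/\sqrt n)-\gamma_n\}=\lambda+W_n+o_P(1).$$

The left side is nonnegative exactly when $\sqrt n(V_n-\gamma_n)\le\lambda$. Since $W_n$ is tight, applying this on arbitrarily fine finite grids of $\lambda$ yields

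$$\sqrt n(V_n-\gamma_n)=-W_n+o_P(1). \tag{S.5}$$

*Step 3: the center of the interval.* Lemmas 1, 3 and 4 give $\|\widehat m-f\|_*\le C\log n/\sqrt B$ and $\|f-\bar h\|_*\le C\log n/\sqrt n$. Part (i) now follows from (S.1) and from (S.4) at $\gamma_n=\alpha_n/2$ and $\gamma_n=1-\alpha_n/2$.

For part (ii), we may replace $H_{\widehat m}$ by $H_f$ at a cost of $o_P(n^{-1/2})$. Let $t=D_{[\gamma_n]}$ and $z=F^{-1}(\gamma_n)$. By (S.1) and (S.4), $F(t)-\gamma_n=O_P(r_n)$. Since $r_n\to0$, it follows that $t-z=O_P(r_n)$.

Now $H_g(t)=\int F_x\{t+g(x)-m(x)\}\,dP_X(x)$, so the Lipschitz condition gives

$$\Big|H_f(t)-H_{\bar h}(t)-\int\phi_x(z)(f-\bar h)(x)\,dP_X(x)\Big|\le L'\|f-\bar h\|_2\big(|t-z|+\|f-\bar h\|_2+\|\bar h-m\|_2\big).$$

The right side is $o_P(n^{-1/2})$, because $r_n\log n\to0$. Replacing $\bar h$ by $\bar f$ in the integral costs $O_P(1/n)$. Subtracting the resulting expansions at the two endpoints and using (S.5) proves (2).

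*Step 4: the symmetric interval.* In Step 1, take $Q_u(g)$ to be the $u$-quantile of the distribution function $t\mapsto H_g(t)-H_g(-t)$, $t\ge0$. The same density bound makes it Lipschitz on the ball. Apply Lemma 5 to $Q_u$, apply its left-limit version to $-Q_u$, and subtract. This gives (S.3) for absolute errors. Step 2 is unchanged with $\gamma_n=1-\alpha_n$, and Step 3 applies at the two endpoints $\pm t$.

For Corollary 1, $\beta_n=0$ because either $f=\bar f$, or $z_-=-z_+$ and every $\phi_x$ is even. The binomial central limit theorem applied to (2) gives the normal limit along every sequence $\alpha_n\to\alpha$. Both assertions follow. □

**Proof of Theorem 2.** We may assume $\tau_n<\infty$. Let $V_i=H_{\widehat m}(D_i)$, with empirical quantiles $V_{[\gamma]}$. Since $\Pi_n(\alpha)=V_{[1-\alpha/2]}-V_{[\alpha/2]}$, the integral in the theorem is at most $4\int_0^1(V_{[\gamma]}-\gamma)^2d\gamma$.

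Put $D_i'=Y_i-f_i(X_i)$ and $V_i'=H_{\bar f}(D_i')$. Sorting contracts Euclidean distance, so (S.1) and Lemma 1 give

$$\mathbb E\int_0^1(V_{[\gamma]}-V'_{[\gamma]})^2d\gamma\le\mathbb E(V_1-V_1')^2\le CL^2\tau_n^2(1/n+1/B).$$

Let $\widetilde G$ and $\widetilde F$ be the empirical distribution functions of the $V_i'$ and the $D_i'$. Then

$$\int_0^1(V'_{[\gamma]}-\gamma)^2d\gamma=\int_0^1\{\widetilde G(u)-u\}^2du=\int(\widetilde F-H_{\bar f})^2dH_{\bar f}. \tag{S.6}$$

For the first equality, both sides equal $E\xi^2-E\max(\xi,\xi')+1/3$, where $\xi,\xi'$ are independent draws from $\widetilde G$. The second equality uses the continuity of $H_{\bar f}$.

Define an element of $L^2(\mathbb R)$ by

$$\psi((x,y),g)(t)=\mathbf 1\{y-g(x)\le t\}-\mathbf 1(y\le t)-H_g(t)+H_0(t).$$

Then $\widetilde F-H_{\bar f}$ is the sum of three terms:

- The centered empirical distribution function of the $Y_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its supremum norm has second moment at most $C/n$.
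- The average $n^{-1}\sum_i(H_{f_i}-H_{\bar f})$. By (S.1) and Lemma 1, its supremum norm has second moment at most $CL^2\tau_n^2/n$.
- The average $n^{-1}\sum_i\psi(Z_i,f_i)$, which we bound by Lemma 2.

The diagonal term in Lemma 2 is at most $\mathbb E|f_1(X)|/n\le2\tau_n/n$.

For the cross term, let $\{i,j\}=\{1,2\}$ and put

$$a_i=|f_i-\mathbb E_jf_i|(X_i),\qquad R_i=Y_i-(\mathbb E_jf_i)(X_i).$$

We have $\psi(Z_i,f_i)-\psi(Z_i,\mathbb E_jf_i)=A_i-\mathbb E_iA_i$. Here $A_i$ is, up to sign, the indicator of an interval of length $a_i$ with an endpoint at $R_i$. Thus

$$|\langle A_1,A_2\rangle|\le\sum_{i=1}^2a_i\mathbf 1(|R_1-R_2|\le2a_i).$$

Neither $a_i$ nor $R_j$ depends on $Y_i$. Integrating over $Y_i$ bounds the expectation of the right side by $8L\,\mathbb Ea_1^2$.

The function $\mathbb E_iA_i$ has supremum norm at most $L\,\mathbb E_ia_i$ and $L^1(\mathbb R)$ norm at most $\mathbb E_ia_i$. Each of the other three inner products therefore has expected absolute value at most $L\,\mathbb Ea_1^2$. Lemma 1, with $\ell=0$, gives $\mathbb Ea_1^2\le C\tau_n^2/n$.

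Since $dH_{\bar f}\le L\,dt$, the expectation of (S.6) is at most $C(1+L\tau_n+L^2\tau_n^2)/n$. This proves the theorem. □

**Proof of Proposition 1.** Write $w=w_n$ and $\chi(y)=\mathbf 1(|y-z|\le w)-\mathbb P(|Y-z|\le w)$. Let $T=-w\sum_k\chi(Y_k^*)$, where the sum runs over the bootstrap sample. Then

$$f=-w\sum_k\chi(Y_k),\qquad f_i=\frac n{n-1}\{f+w\chi(Y_i)\}.$$

Since $\mathbb E\chi(Y)^2=O(w)$, both $\tau_n^2$ and $r_n^2$ are $O(nw^3)$. Lemma 1 and $B\ge n^3$ give, uniformly in $i$,

$$\widehat m+D_i=Y_i-w\mathbf 1(|Y_i-z|\le w)+o_P(n^{-1/2}).$$

The variable $Y-w\mathbf 1(|Y-z|\le w)$ has $1-\alpha/2$ quantile $z-w$, and its density is bounded below on $[z-2w,z]$. Near $-z$ it has the standard normal distribution function. As $w\gg n^{-1/2}$, the endpoints of the interval are $-z+O_P(n^{-1/2})$ and $z-w+O_P(n^{-1/2})$. Applying $\Phi$ proves the claim. □

## S.2 Proofs of the Lemmas

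**Proof of Lemma 1.** Both sampling schemes satisfy

$$\mathbb P(1\notin\mathcal B)\ge1/4,\qquad \mathbb P(A\subset\mathcal B\mid1\notin\mathcal B)\le(7/8)^{|A|}.$$

Indeed, each conditional inclusion probability is at most $7/8$, and the inclusion indicators are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\{T(X)^2\mid1\notin\mathcal B\}\le4\tau_n^2$.

For part 1, $\|\widehat m-f\|_*^2\le\tau_n^2/B$ by conditional independence of the trees. Let $B_1$ be the binomial number of trees that omit case 1. Conditioning on $B_1$ gives

$$\|\widehat m_{(1)}-f_1\|_*^2\le4\tau_n^2\,\mathbb E\{1/\max(B_1,1)\}\le32\tau_n^2/B.$$

For part 2, let $O=n-|\mathcal B|$. Then $\bar f=\mathbb E_\Theta(TO)/\mathbb EO$, so $\bar f-f=\operatorname{Cov}_\Theta(T,O)/\mathbb EO$. Now use $\mathbb EO\ge n/4$ and $\operatorname{Var}O\le n/4$. Under subsampling, $O$ is constant.

For parts 3 and 4, fix $x$ and take the orthogonal Hoeffding decomposition in $Z_1,\dots,Z_n$. By symmetry, $f_i=\sum_{A\not\ni i}f_A$, with components $f_A$ that do not depend on $i$. For fixed $\Theta$, the component $T_A$ vanishes unless $A\subset\mathcal B$. Hence, for $A\not\ni1$,

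$$f_A=\mathbb E_\Theta\{T_A\mathbf 1(A\subset\mathcal B)\mid1\notin\mathcal B\}.$$

The Cauchy–Schwarz inequality and orthogonality give

$$\omega_k:=\sum_{|A|=k,\ 1\notin A}\|f_A\|_*^2\le(7/8)^k\,\mathbb E\{T(X)^2\mid1\notin\mathcal B\}. \tag{S.7}$$

We have $\|f_1-\mathbb E_2f_1\|_*^2=\sum_kk\omega_k/(n-1)$ and $\sum_{k\ge1}\omega_k=v$. Splitting the first sum at $\ell$ proves part 3.

Finally, $\bar f=\sum_A(1-|A|/n)f_A$, so $\|\mathbb E_1\bar f-f_1\|_*^2=\sum_kk^2\omega_k/n^2$. Together with part 3 and $\bar f-\mathbb E_1\bar f=n^{-1}\sum_{i\ne1}(f_i-\mathbb E_1f_i)$, this proves part 4. □

**Proof of Lemma 2.** Expand the square and use exchangeability. The term $\psi(Z_1,\mathbb E_2g_1)$ does not depend on $Z_2$, whereas $\mathbb E_2$ annihilates both $\psi(Z_2,g_2)$ and $\psi(Z_2,\mathbb E_1g_2)$. The same holds with the indices exchanged. The displayed inner product therefore has expectation $\mathbb E\langle\psi(Z_1,g_1),\psi(Z_2,g_2)\rangle$. □

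**Proof of Lemma 3.** On each side of $y$, the graph of $\phi_x$ lies above a triangle of area $\phi_x(y)^2/(2L')$. Thus $\phi_x^2\le2L'\pi_x\le L'$.

Let $c=\inf_x\phi_x(0)$. There is a point $y_0\in(0,2/c]$ with $\phi_x(y_0)\le c/2$. Log-concavity gives $\phi_x(y)\le L2^{-cy/2}$ for $y\ge2/c$, and the left tail is treated in the same way. Since $|T|\le\max_i|Y_i|$, we obtain $\tau_n\le C\log n$.

Suppose that $|e-\theta|\sqrt{\pi_x(e)}\le w$ and $\pi_x(e)\ge w$. Then $|e-\theta|^2\le w$, and

$$|F_x(e)-F_x(\theta)|\le\phi_x(e)|e-\theta|+L'|e-\theta|^2/2\le Cw.$$

Because $F_x(e)$ is uniform, this event and $\{\pi_x(e)<w\}$ each have probability at most $Cw$. The second probability in the lemma is at most $2Lw\,\mathbb E\pi_x(e)^{-1/2}\le Cw$. □

The proof of Lemma 4 needs a one-dimensional estimate.

**Lemma 6.** *Let $e$ have a positive log-concave density $\phi$ on $\mathbb R$, with distribution function $F_0$. Let $K$ be a discrete variable such that the functions $\lambda_k(y)=\mathbb P(K=k\mid e=y)$ are log-concave and sum to one everywhere. Let $J$ be the mutual information of $K$ and $e$. Fix $y_0\in\mathbb R$ and $0<\eta\le1/4$, and put*

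$$\pi=\min\{F_0(y_0),1-F_0(y_0)\},\qquad W=\{y:|F_0(y)-F_0(y_0)|\le\eta\pi\}.$$

*Then, for all $y,y'\in W$ and a universal constant $C$,*

$$\sum_k|\lambda_k(y)-\lambda_k(y')|\le C\Big(\eta\sqrt{J/\pi}+\frac J{\eta\pi}\Big).$$

**Proof.** By reflection, assume $F_0(y_0)=\pi\le1/2$. The function $\phi\circ F_0^{-1}$ is positive. It is also concave, since its derivative is $(\log\phi)'\circ F_0^{-1}$. Hence $\phi$ varies by a factor of at most 8 on $V=F_0^{-1}([\pi/4,7\pi/4])$. A subinterval of $V$ with probability $c\pi$ therefore has length comparable to $c|V|$.

Let $P_k=\mathbb P(K=k)$. If $P_k>0$, put $g_k=\lambda_k/P_k$ and $\delta_k=\mathbb E\{\sqrt{g_k(e)}-1\}^2$. Squared Hellinger distance is at most Kullback–Leibler divergence, so $\sum_kP_k\delta_k\le J$. Call $k$ *good* if $P_k>0$ and $\delta_k\le\pi/32$, and *bad* otherwise.

Fix a good $k$. Each of the four intervals $F_0^{-1}([b\pi/8,(b+1)\pi/8])$, $b=2,4,11,13$, contains a point at which $(\sqrt{g_k}-1)^2\le8\delta_k/\pi\le1/4$. Call these points $y_1<y_2<y_3<y_4$. At each of them, $|\log g_k|\le C\sqrt{\delta_k/\pi}$. Moreover, $y_2-y_1$ and $y_4-y_3$ are at least $|V|/C$, and $W\subset[y_2,y_3]$.

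By concavity, the slopes of $\log g_k$ on $[y_2,y_3]$ lie between its chord slopes over $[y_3,y_4]$ and $[y_1,y_2]$. Their absolute values are thus at most $C\sqrt{\delta_k/\pi}/|V|$. It follows that $g_k\le C$ on $[y_2,y_3]$, and that $g_k$ oscillates by at most $C\eta\sqrt{\delta_k/\pi}$ on $W$. By the Cauchy–Schwarz inequality,

$$\sum_{k\ \mathrm{good}}|\lambda_k(y)-\lambda_k(y')|\le C\eta\sqrt{J/\pi}. \tag{S.8}$$

Now put $\lambda=\sum_{k\ \mathrm{bad}}\lambda_k=1-\sum_{k\ \mathrm{good}}\lambda_k$. Its oscillation on $W$ obeys the bound (S.8). We have $\sum_{k\ \mathrm{bad}}P_k\le32J/\pi$ and $g_k\le2+2(\sqrt{g_k}-1)^2$. Since $W$ has probability $2\eta\pi$,

$$\int_W\lambda\,dF_0\le4\eta\pi\cdot32J/\pi+2J\le CJ.$$

Therefore $\sup_W\lambda\le CJ/(\eta\pi)+C\eta\sqrt{J/\pi}$. The bad indices contribute at most $2\sup_W\lambda$ to the sum in the lemma. □

**Proof of Lemma 4.**

*Step 1: a convex partition of small entropy.* Clip $T$ to $[-M,M]$ and round it down to a multiple of $1/n$. Call the result $\widetilde T$. By Lemma 3, we can choose an integer $M\le C\log n$ so that $\mathbb E(T-\widetilde T)^2(x)\le C/n^2$ for all fixed $x$ and $\Theta$.

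Fix $x$, $\Theta$ and $X_1,\dots,X_n$. Minimizing the sum of squares at a node is equivalent to maximizing $|L_s|$ over the candidates $s$, where

$$L_s=\sqrt{n_1n_2/(n_1+n_2)}\,(\bar Y_{\mathrm{left}}-\bar Y_{\mathrm{right}})$$

and $n_1,n_2$ are the subnode sizes. We set $L_s=0$ if a subnode is empty. Each $L_s$ is linear in the responses.

Let $K$ record the splits chosen along the path of $x$, the signs of the corresponding $L_s$ with zero counted as positive, and the value $\widetilde T(x)$. The value of $K$ determines all nodes and candidate lists on the path.

Choosing $s$ with sign $\sigma$ means that $\sigma L_s\ge0$ and $\sigma L_s\ge\pm L_{s'}$ for every other candidate $s'$. The sign and tie conventions make some of these inequalities strict. The value of $\widetilde T(x)$ confines the leaf mean to an interval. Consequently, each event $\{K=k\}$ is a convex set of vectors $(e_1,\dots,e_n)$.

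Each split and its sign take at most $2np$ values. Whether a further split occurs is determined by the preceding ones. The chain rule for entropy gives

$$\operatorname{Ent}(K)\le\log(2np)\,\mathbb E(\text{number of splits})+\log(2Mn+1), \tag{S.9}$$

where entropy and expectation are conditional on the fixed quantities. Averaged over $x\sim P_X$, the training predictors, and $\Theta$ given $i\notin\mathcal B$, this is at most $Cd_n\log n$.

*Step 2: construction of $h_i$.* Put $g_i=\mathbb E_\Theta(\widetilde T\mid i\notin\mathcal B)$. For $S\subset\{1,\dots,n\}$, let $\mathbb E^S$ integrate out the errors $(e_k)_{k\notin S}$, keeping all predictors fixed. Let $N_\rho$ be the average of $\mathbb E^S$ when each index belongs to $S$ independently with probability $\rho$. In the Hoeffding decomposition in the errors, given the predictors, $N_\rho$ multiplies a component of order $k$ by $\rho^k$.

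Let $\ell=\lceil60\log n\rceil$. By the extremal property of Chebyshev polynomials, every real polynomial $P$ of degree at most $\ell$ satisfies

$$|P(1)|\le\Big(\frac{1+1/\ell}{1-1/\ell}\Big)^{\ell}\sup_{[0,1-\ell^{-2}]}|P|\le9\sup_{[0,1-\ell^{-2}]}|P|.$$

The Hahn–Banach and Riesz theorems thus give a signed measure $\nu$ on $[0,1-\ell^{-2}]$, of total variation at most 9, with $\int\rho^kd\nu=1$ for $0\le k\le\ell$. Define

$$h_i=\int N_\rho g_i\,d\nu(\rho).$$

This is a leave-one-out family, and $|h_i|\le9M$.

The components of $h_i-g_i$ of order at most $\ell$ vanish. The others are components of $g_i$ multiplied by factors of absolute value at most 10. The argument for (S.7), applied to $\widetilde T$ given the predictors, yields

$$\|h_i-g_i\|_*^2\le CM^2(7/8)^\ell\le C/n^2.$$

Hence $\|h_i-f_i\|_*\le C/n$.

*Step 3: dependence on one error.* Fix $j\ne i$, $S$, $\Theta$, $x$, the predictors and $e_{S\setminus\{j\}}$. Let $\lambda_k(y)$ be the conditional probability of $K=k$ when $e_j=y$. It is a marginal of the product of a log-concave density and the indicator of a convex set. Marginals of log-concave functions are log-concave (Prékopa, 1973), so Lemma 6 applies. Let $J_0$ be the corresponding mutual information.

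If $j\notin S$, then $\mathbb E^S\widetilde T(x)$ does not depend on $e_j$. If $j\in S$, it equals $\sum_kt_k\lambda_k(e_j)$ for constants $|t_k|\le M$.

Let $J_{ij}(x)$ be the average of $J_0$ over $\rho$ drawn from the normalized measure $|\nu|$, over $S$, and over $\Theta$ given $i\notin\mathcal B$. It depends on neither $Z_i$ nor $e_j$.

For $y_0\in\mathbb R$, let $\pi=\pi_{X_j}(y_0)$ and let $W$ be the window of Lemma 6. By that lemma and Jensen's inequality, as $e_j$ ranges over $W$, the value $h_i(x)$ oscillates by at most

$$CM\Big(\eta\sqrt{J/\pi}+\frac J{\eta\pi}\Big), \tag{S.10}$$

where $J=J_{ij}(x)$.

We next bound the mean of $J_{ij}$. Write $I$ for mutual information, conditional on $x$, $\Theta$ and the predictors. The errors are conditionally independent, so for each $S$,

$$\sum_{j\notin S}I(K;e_j\mid e_S)\le I(K;e_{S^c}\mid e_S)\le\operatorname{Ent}(K).$$

The event $\{j\notin S\}$ is independent of $S\setminus\{j\}$. Averaging over $S$ therefore gives

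$$(1-\rho)\sum_j\mathbb E_SI(K;e_j\mid e_{S\setminus\{j\}})\le\operatorname{Ent}(K).$$

Now use $1-\rho\ge\ell^{-2}$, (S.9) and symmetry in $j\ne i$. This gives $\mathbb EJ_{ij}(X)\le Cd_n(\log n)^3/n$.

*Step 4: the variables $s$ and $t$.* The function $\mathbb E_jh_i$ does not depend on $e_j$. By the triangle and Jensen inequalities, $a$ also satisfies the oscillation bound (S.10). In the two cases of the lemma we take, respectively,

$$J=J_{ij}(X^*)+\|J_{ij}\|_1\qquad\text{and}\qquad J=\frac1n\sum_{i\ne j}\|J_{ij}\|_1.$$

Put $\kappa=r_n^2\log^2n$ and $\Lambda=d_n\log^6n$, so that $\varepsilon_n^2=\kappa^{1/4}\Lambda^{3/4}$. Part 3 of Lemma 1, with $v\le4r_n^2$, and Steps 2 and 3 give

$$\mathbb Ea^2\le\frac{C\kappa}{n\log n},\qquad M^2\,\mathbb EJ\le\frac{C\Lambda}{n\log n}.$$

Choose $\eta=(\kappa/\Lambda)^{1/8}$, which is at most $1/4$ for large $n$. Regarding $a$ as a function of $e_j$, define

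$$t=J/\eta^4,\qquad s=\Big(\frac1\eta\int a^2\,dF_{X_j}\Big)^{1/2}+2CM\eta\sqrt J,$$

with $C$ as in (S.10).

If $\pi\ge t$, then (S.10) is at most $2CM\eta\sqrt{J/\pi}$. Since $W$ has probability $2\eta\pi$, we also have $\inf_Wa\le\{\int a^2dF_{X_j}/(2\eta\pi)\}^{1/2}$. Hence $a(y_0)\le s/\sqrt\pi$, as required.

It remains to check the moments. Since $\kappa\le\Lambda$, we have $\mathbb Ea^2\le C\varepsilon_n^2/n$ and

$$(\log n)\,\mathbb Es^2\le C(\kappa/\eta+\Lambda\eta^2)/n\le C\varepsilon_n^2/n.$$

Given all variables other than $e_j$, the variable $\pi_j$ is uniform on $(0,1/2)$. Therefore

$$\mathbb E\{a\mathbf 1(\pi_j<t)\}\le(2\,\mathbb Ea^2\,\mathbb Et)^{1/2}\le\frac{C\sqrt{\kappa\Lambda}}{n\eta^2}=\frac{C\varepsilon_n^2}n.\qquad\square$$

**Proof of Lemma 5.** Put $\theta_g(x)=g(x)-m(x)+Q(g)$ and

$$\psi((x,e),g)=\mathbf 1\{e\le\theta_g(x)\}-\mathbf 1\{e\le Q(m)\}-H_g(Q(g))+F(Q(m)).$$

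*Step 1: the leave-one-out average.* We first show that

$$\mathbb E\Big\{\frac1n\sum_i\psi(Z_i,h_i)\Big\}^2\le C\varepsilon_n^2/n. \tag{S.11}$$

We use Lemma 2. For its diagonal term,

$$\mathbb E\psi(Z_1,h_1)^2\le L\,\mathbb E|\theta_{h_1}(X_1)-Q(m)|\le Cr_n\le C\varepsilon_n^2.$$

For the cross term, let $\{i,j\}=\{1,2\}$ and set

$$A_i(x,e)=\mathbf 1\{e\le\theta_{h_i}(x)\}-\mathbf 1\{e\le\theta_{\mathbb E_jh_i}(x)\}.$$

Let $Z_1',Z_2'$ be independent new cases. The cross term is a signed sum of the four quantities $\mathbb E\{A_1(Z_1^\circ)A_2(Z_2^\circ)\}$, where $Z_i^\circ=(X_i^\circ,e_i^\circ)$ is either $Z_i$ or $Z_i'$. Fix one of the four choices.

Let $a_i,s_i,t_i$ be given by the first case of Lemma 4 with $X^*=X_i^\circ$, and put

$$\xi_i=|e_i^\circ-\theta_{\mathbb E_jh_i}(X_i^\circ)|.$$

Since $Q$ is Lipschitz, $A_i(Z_i^\circ)\ne0$ implies $\xi_i\le Ca_i$. None of $a_i$, $t_i$ and $\pi_j$ depends on $e_i^\circ$. Integrating over that variable gives

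$$\mathbb P(\xi_i\le Ca_i,\ \pi_j<t_i)\le C\,\mathbb E\{a_i\mathbf 1(\pi_j<t_i)\}\le C\varepsilon_n^2/n.$$

Outside these two events, a nonzero product $A_1A_2$ forces $\xi_1\le Cs_1/\sqrt{\pi_2}$ and $\xi_2\le Cs_2/\sqrt{\pi_1}$. Multiplying, we get

$$(\xi_1\sqrt{\pi_1})(\xi_2\sqrt{\pi_2})\le Cs_1s_2. \tag{S.12}$$

Condition on all predictors, including $X_1'$ and $X_2'$, and on $e_3,\dots,e_n$. This fixes $s_1$, $s_2$ and both thresholds $\theta_{\mathbb E_jh_i}(X_i^\circ)$. The $i$th factor on the left of (S.12) is then a function of $(e_i,e_i')$, so the two factors are independent.

By Lemma 3, each factor stochastically dominates a fixed multiple of a uniform variable on $(0,1)$. A product of two independent uniform variables is at most $w\le1$ with probability $w\{1+\log(1/w)\}$. For every $w\ge0$, this probability is at most $C(w\log n+n^{-2})$. Thus (S.12) has probability at most

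$$C\{(\log n)\,\mathbb Es_1s_2+n^{-2}\}\le C\varepsilon_n^2/n.$$

This proves (S.11).

*Step 2: passing to a common threshold.* By (S.11) and exchangeability, it suffices to show that $\mathbf 1\{D_1\le Q(\bar h)\}$ and $\mathbf 1\{e_1\le\theta_{h_1}(X_1)\}$ differ with probability at most $C\Delta_n$.

Let $a,s,t$ be given by the second case of Lemma 4 with $j=1$. Put

$$\xi=|e_1-\theta_{h_1}(X_1)|,\qquad b=|\widehat m_{(1)}-h_1|(X_1)+\|\mathbb E_1\bar h-h_1\|_1.$$

By (S.2), the indicators can differ only if $\xi\le Cb$ or $\xi\le Ca$. The same is true for the strict inequality $D_1<Q(\bar h)$.

Neither $b$ nor $\theta_{h_1}(X_1)$ depends on $e_1$. Hence Lemma 1 and (S.2) give $\mathbb P(\xi\le Cb)\le C\,\mathbb Eb\le C\Delta_n$.

For any $w>0$, Lemmas 3 and 4 give

$$\begin{aligned}\mathbb P(\xi\le Ca)&\le\mathbb P(\xi\sqrt{\pi_1}\le Cs)+\mathbb P(\xi\le Cw)+\mathbb P(a>w,\ \pi_1<t)\\&\le C\Big(\mathbb Es+w+\frac{\varepsilon_n^2}{nw}\Big).\end{aligned}$$

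Taking $w=\varepsilon_n/\sqrt n$ bounds this by $C\Delta_n$ and completes the proof. □
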